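# Short Proofs for Learning with Temporary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with *temporary example memory* (*Tem*) must eventually discard each stored example that is not presented again. A learner with *bounded example memory* (*Bem*) has no such obligation. Jain, Lange, Moelius, and Zilles proved that the two models identify the same classes of infinite languages when memories of any finite size are allowed. We give a short, direct proof of this theorem. A learner with three update rules simulates an arbitrary learner in the limit, and one invariant shows that it loses no data. No results on set-driven learning are needed.

We also give short proofs of the same authors' two main separations. In particular, an explicit class and one application of the recursion theorem replace their stage construction showing that one permanent example can be worth more than any number of temporary ones.

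*Key words:* Inductive inference, incremental learning, example memory, locking sequences

---

An incremental learner reads a stream of examples and carries only limited information from one example to the next. Lange and Zeugmann [LZ96] formalized such learners within Gold's framework of identification in the limit [Gol67]. Their $Bem_k$-learner carries its latest conjecture and at most $k$ examples. The subscript $*$ indicates that any finite number of examples is allowed. Related memory restrictions are studied in [OSW86, KS95, CJLZ99] and, for language generation, in [KMSV26].

Jain, Lange, Moelius, and Zilles [JLMZ10], extending [LMZ08], studied what happens when stored examples must eventually be forgotten. This gives the models $Tem_k$ and $Tem_*$. Our principal subject is their theorem that $Bem_*$ and $Tem_*$ coincide on classes of infinite languages [JLMZ10, Theorem 23].

We know of no proof of this theorem other than theirs. It first obtains a set-driven learner from a theorem of Kinber and Stephan [KS95]. It then simulates that learner, and verifies the simulation with an auxiliary lemma and nine claims. A further theorem, from [OSW86], extends the equivalence to unrestricted learning in the limit [JLMZ10, Corollary 24].

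Theorem 7 below obtains both equivalences from one construction and three short claims. We retain two ideas of [JLMZ10]. At a mind change, all data are coded into the conjecture. Between mind changes, discarded examples are recovered by enumerating the conjectured language until a stored example appears. The simplification has two sources.

- The example that triggered the last mind change is stored and is placed at the head of the enumeration. The memory therefore always marks a position in the enumeration, and forgetting amounts to advancing this position by one. This removes the two modes of operation in [JLMZ10] and the bookkeeping of enumeration stages.
- The data are used to search for a locking sequence, in the manner of Blum and Blum [BB75]. The candidate sequence is only ever extended, so convergence is immediate and no set-driven learner is needed.

The other two main results of [JLMZ10] are separations, which we reprove in Section 3. Section 4 contains the principal proof and depends only on the definitions and conventions of Sections 1 and 2.

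## 1 Preliminaries

Our notation mostly follows [JLMZ10]. A *language* is a subset of $\mathbb N=\{0,1,2,\dots\}$. We fix a computable pairing function $\langle\cdot,\cdot\rangle$ and an acceptable numbering $(W_i)_{i\in\mathbb N}$ of the computably enumerable sets. $W_i^n$ is the finite part of $W_i$ enumerated within $n$ steps. A class of languages is *indexable* if it can be listed so that membership is uniformly decidable.

We use two textbook facts [Rog67].

- *Padding.* There is a 1-1 computable function $\mathrm{pad}$ such that $W_{\mathrm{pad}(i,z)}=W_i$ for all $i$ and $z$. Here $z$ may code any finite object, and $z$ can be recovered from $\mathrm{pad}(i,z)$ by search.
- *Kleene's recursion theorem.* For each decidable relation $R$, there is an $i$ such that $W_i=\{n\mid R(i,n)\}$.

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it; the symbol $\#$ is a pause. A *text* for $L$ is an infinite sequence $t=t(0),t(1),\dots$ with content $L$, and $t[n]$ consists of its first $n$ entries. The letters $\sigma,\tau,\delta$ denote finite sequences, $\lambda$ is the empty sequence, and $\cdot$ is concatenation. An *inductive inference machine* (IIM) is a partial computable map from finite sequences to $\mathbb N$.

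**Definition 1 (Gold [Gol67])** An IIM $\mathbf M$ *identifies* $L$ if, for each text $t$ for $L$, there is a $j$ with $W_j=L$ such that $\mathbf M(t[n])=j$ for all sufficiently large $n$. *LimTxt* consists of the classes whose members are all identified by a single IIM.

An IIM may be assumed total. On input $\sigma$, output the value of $\mathbf M$ on the longest initial segment of $\sigma$ on which $\mathbf M$ halts within $|\sigma|$ steps, or output $0$ if there is none. This preserves the limit on every text on which $\mathbf M$ converges.

The following lemma is used only for Theorem 5.

**Lemma 2 (Blum and Blum [BB75])** Suppose that $\mathbf M$ identifies $L$ and is defined on all finite sequences with content in $L$. Then there is a $\sigma$ with content in $L$ such that $\mathbf M(\sigma\cdot\tau)=\mathbf M(\sigma)$ for every $\tau$ with content in $L$.

*Proof.* Otherwise, alternately append a sequence that changes the conjecture and the next entry of a fixed text for $L$. The result is a text for $L$ on which $\mathbf M$ does not converge. □ (*Lemma 2*)

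## 2 Bounded and temporary example memory (*Bem* and *Tem*) learning

A *state* is a pair $(j,X)$ consisting of a conjecture $j\in\mathbb N$ and a finite memory $X\subseteq\mathbb N$. A *learner* consists of an initial conjecture $j_0$ and a partial computable map $M$ that takes a state and an input to a state. Its run on a text $t$ starts at $(j_0,X_0)=(j_0,\emptyset)$ and continues by
$$(j_{n+1},X_{n+1})=M\big((j_n,X_n),t(n)\big).$$

**Definition 3 (Lange and Zeugmann [LZ96])** Let $k\in\{1,2,\dots\}\cup\{*\}$. A learner *$Bem_k$-identifies* $L$ if its run on each text $t$ for $L$ satisfies the following.

(i) Every state is defined.

(ii) The conjectures converge to some $j$ with $W_j=L$.

(iii) For each $n$, $X_{n+1}\subseteq X_n\cup\{t(n)\}$ and, if $k\ne *$, $|X_n|\le k$.

**Definition 4 (Jain, Lange, Moelius, and Zilles [JLMZ10])** The learner *$Tem_k$-identifies* $L$ if each such run also satisfies the following.

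(iv) Each number that occurs only finitely often in $t$ belongs to $X_n$ for only finitely many $n$.

$Bem_kTxt$ and $Tem_kTxt$ consist of the classes whose members are all identified by a single learner in the respective sense. Since an IIM can replay the run of a learner,
$$Tem_kTxt\subseteq Bem_kTxt\subseteq LimTxt. \tag{1}$$

A variant in [JLMZ10, Definition 13] requires that even examples presented infinitely often never stay in memory permanently. Our proofs cover both versions directly. The *Tem*-learners constructed below hold *every* number at only finitely many times, while the negative results assume at most (iv).

## 3 Separations between *Tem*-learning and *Bem*-learning

The first separation shows that permanent storage cannot make up for a memory that is smaller by one. The counting argument is that of [JLMZ10], where it is applied to a class from [LZ96]. We modify the class so that all its languages are infinite and its learner has a single task, namely to track the $k+1$ largest even examples.

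**Theorem 5 ([JLMZ10, Theorems 15 and 19])** For each $k\ge1$, some indexable class of infinite languages lies in $Tem_{k+1}Txt-Bem_kTxt$.

*Proof.* Let $E$ be the set of even numbers. For finite $F\subseteq E$, let
$$L_F=(\mathbb N-E)\cup F\cup\{x\mid x<\min F\},$$
where $\min\emptyset=\infty$. The class consists of $E$ and all $L_F$ with $|F|=k+1$. It is indexable, and each such $F$ is the set of the $k+1$ largest even elements of $L_F$.

The $Tem_{k+1}$-learner maintains the set $Y$ of the $k+1$ largest even numbers seen, or of all of them if there are fewer. Until an odd number appears, it stores $Y$ and conjectures a fixed index for $E$. Afterwards, its memory is empty, and it conjectures an index for $L_Y$ computed from $Y$ and padded with $Y$. On a text for $E$, each stored number is eventually displaced for good. On a text for $L_F$, the memory is eventually empty and $Y$ converges to $F$.

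Now suppose that some learner $Bem_k$-identifies the class. Take $\sigma$ as in Lemma 2 for this learner and $E$, and choose $d$ with $content(\sigma)\subseteq\{0,2,\dots,2d\}$. For each $(k+1)$-element set $F\subseteq\{2d+2,2d+4,\dots,2d+2n\}$, let $\sigma_F$ be $\sigma$ followed by the even elements of $L_F$.

These $\binom n{k+1}$ sequences all lead to the same conjecture, and they lead to at most $(d+n+2)^k$ different memories. For large $n$, there are therefore $F\ne F'$ such that $\sigma_F$ and $\sigma_{F'}$ lead to the same state. Continuing both with $1,3,5,\dots$ gives texts for $L_F\neq L_{F'}$ with the same final conjecture, a contradiction. □ (*Theorem 5*)

The second separation shows that a larger memory cannot make up for the loss of permanent storage. As in [JLMZ10], we use pauses to empty the memory and a marker to expose lost information. There, these observations drive a stage construction against each learner. The earlier proof in [LMZ08] uses infinitary self-reference. Our class is defined without reference to learners. The point is that the memory of a successful learner would reveal whether $W_i$ is finite.

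**Theorem 6 ([JLMZ10, Theorem 17])** Some indexable class lies in $Bem_1Txt-Tem_*Txt$.

*Proof.* Define uniformly computable texts $t_i$ by
$$t_i(n)=\begin{cases}\langle i,n\rangle+1,&\text{if }W_i^{n+1}\ne W_i^n;\\ \#,&\text{otherwise.}\end{cases}$$
The class consists of all languages
$$L_i=content(t_i)\qquad\text{and}\qquad L_{i,n}=content(t_i[n])\cup\{0\}.$$
It is indexable, and $L_i$ is finite iff $W_i$ is finite.

The $Bem_1$-learner stores the example $\langle i,n\rangle+1$ with the largest $n$ seen so far. It records by padding whether $0$ has appeared. It conjectures $L_i$ before $0$ appears and $L_{i,n+1}$ afterwards, using indices computed from $i$ and from $(i,n)$, respectively. While its memory is empty, it conjectures $\emptyset$ or $\{0\}$ instead. This identifies the class.

Suppose that some learner $Tem_*$-identifies the class, and let $X_{i,n}$ be its memory after $t_i[n]$. Every $t_i$ is a text for a member of the class, so $X_{i,n}$ is a total computable function of $i$ and $n$.

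*Claim 1.* $W_i$ is finite iff $X_{i,n}=\emptyset$ for infinitely many $n$.

*Proof of Claim.* If $W_i$ is finite, then $t_i$ presents finitely many numbers, once each. By (iii) and (iv), the memory is empty from some point on.

Suppose instead that $W_i$ is infinite, yet the memory is empty infinitely often. Choose $m<n$ beyond the point of convergence on $t_i$, with $X_{i,m}=X_{i,n}=\emptyset$ and $content(t_i[m])\ne content(t_i[n])$. Then $t_i[m]$ and $t_i[n]$ lead to the same state. Continuing both with $0,\#,\#,\dots$ gives texts for $L_{i,m}\ne L_{i,n}$ with the same final conjecture, a contradiction. □ (*Claim 1*)

By the recursion theorem, there is an $i$ with $W_i=\{n\mid X_{i,n}=\emptyset\}$. By Claim 1, this set is finite iff it is infinite, a contradiction. □ (*Theorem 6*)

## 4 *Tem*-learning when every language is infinite

We now prove the principal theorem. The learner keeps a candidate locking sequence $\sigma$ in its conjecture, and it discards examples in the order in which the conjectured language enumerates them. It discards an example only when the next one in this order is in memory. The earliest example still in memory then tells it exactly which ones it has discarded.

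**Theorem 7 ([JLMZ10, Theorem 23 and Corollary 24])** For each class $\mathcal L$ of infinite languages,
$$\mathcal L\in Tem_*Txt\iff\mathcal L\in Bem_*Txt\iff\mathcal L\in LimTxt.$$

*Proof.* By (1), it suffices to turn a total IIM $\mathbf M$ that identifies $\mathcal L$ into a $Tem_*$-learner for $\mathcal L$. The conjectures will have the form $\mathrm{pad}(\mathbf M(\sigma),\sigma)$. Such a conjecture determines $\sigma$, so we write states as $(\sigma,X)$. The initial state is $(\lambda,\emptyset)$.

For a nonempty sequence $\sigma$ of numbers, define its *list* $w_0,w_1,\dots$ as follows:

- $w_0$ is the last entry of $\sigma$;
- $w_1,w_2,\dots$ are the elements of $W_{\mathbf M(\sigma)}-content(\sigma)$, each taken once, in their order of enumeration.

The list may be finite. Its entries are distinct, and a fixed procedure generates it from $\sigma$.

If $X$ contains an entry of the list, call the least $p$ with $w_p\in X$ the *position* of the state $(\sigma,X)$, and let
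$$S(\sigma,X)=content(\sigma)\cup\{w_q\mid q<p\}\cup X. \tag{2}$$
Both $p$ and $S(\sigma,X)$ can be computed by generating the list until a member of $X$ appears. Also, let $S(\lambda,\emptyset)=\emptyset$.

On input $x$ in state $(\sigma,X)$, the learner computes $S(\sigma,X)$. If $x\in S(\sigma,X)\cup\{\#\}$, the state is unchanged. Otherwise, call $x$ *new*. The learner then sets $D=S(\sigma,X)\cup\{x\}$ and follows the first applicable rule.

> **Extend.** If there is a sequence $\tau$ over $D$ with $|\tau|\le|D|$ such that $\sigma=\lambda$ or $\mathbf M(\sigma\cdot\tau)\ne\mathbf M(\sigma)$, take the first such $\tau$. Go to $(\sigma\cdot\tau\cdot\delta\cdot x,\ \{x\})$, where $\delta$ lists $D$ in increasing order.
>
> **Forget.** If $w_{p+1}$ is generated within $|D|$ steps and lies in $X$, go to $(\sigma,\ (X-\{w_p\})\cup\{x\})$.
>
> **Store.** Otherwise, go to $(\sigma,\ X\cup\{x\})$.

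The tests are finite searches, so the learner is partial computable. Each new memory is a subset of $X\cup\{x\}$, which gives (iii). Fix a text $t$ for some $L\in\mathcal L$. Claims 1, 2, and 3 below give (i), (ii), and (iv), respectively.

*Claim 1.* For each $n$, the state $(\sigma,X)$ after $t[n]$ is defined, and $S(\sigma,X)$ is defined and equals $content(t[n])$.

*Proof of Claim.* We use induction on $n$. The initial state and inputs that are not new need no argument. For a new input $x$, we must show that the value of $S$ becomes $D$.

After Extend, the new sequence has content $D$ and ends in $x$, and the memory is $\{x\}$. So the position is $0$, and (2) gives $D$.

For the other rules, note that $x\notin\{w_0,\dots,w_p\}$, because $x$ is new. Thus Store keeps the position at $p$ and adds $x$ to (2). Forget raises the position to $p+1$, moves $w_p$ from the third term of (2) to the second, and adds $x$. Both give $D$. □ (*Claim 1*)

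By Claim 1, the new inputs are exactly the first occurrences of numbers in $t$. Since $L$ is infinite, there are infinitely many of them, the corresponding sets $D$ increase to $L$, and $|D|\to\infty$.

*Claim 2.* Extend is applied only finitely often, and the final $\sigma$ satisfies $W_{\mathbf M(\sigma)}=L$.

*Proof of Claim.* Each application extends $\sigma$ to a sequence whose content is the set of all data seen. Each application after the first also adds a mind change of $\mathbf M$ along $\sigma$. Infinitely many applications would therefore build a text for $L$ on which $\mathbf M$ does not converge.

Let $\sigma$ be the final sequence. Every finite sequence $\tau$ over $L$ eventually comes within the range of the search in Extend. Since that rule is not applied again, $\mathbf M(\sigma\cdot\tau)=\mathbf M(\sigma)$. So $\mathbf M$ converges to $\mathbf M(\sigma)$ on the text consisting of $\sigma$ followed by the elements of $L$. Hence $W_{\mathbf M(\sigma)}=L$. □ (*Claim 2*)

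*Claim 3.* Every number is in memory at only finitely many times.

*Proof of Claim.* The first new input triggers Extend. Consider the run from the last application of Extend onward. By Claim 2, $w_1,w_2,\dots$ enumerate the infinite set $L-content(\sigma)$. The memory starts as $\{w_0\}$ and receives only elements of this set. So, when the position is $p$,
$$X\subseteq\{w_p,w_{p+1},\dots\}.$$
It therefore suffices to show that the position tends to infinity.

The position never decreases. Suppose that it stays at $p$ forever. The number $w_{p+1}$ eventually appears in $t$, and it belongs to neither of the first two terms of (2). By Claim 1, it lies in $X$ from then on. At a later new input with $|D|$ large enough, Forget applies and raises the position, a contradiction. □ (*Claim 3*)

□ (*Theorem 7*)

## 5 Conclusion

The proof of Theorem 7 rests on the single invariant that (2) is the set of data seen. Infinity of the target supplies the two things needed for progress: $|D|$ is an unbounded clock, and every entry of the final list has a successor to take its place in memory. Theorem 6 shows that this hypothesis cannot be dropped.

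Like the learner of [JLMZ10], ours codes data into its conjectures and may store arbitrarily many examples. It therefore does not settle the questions raised there about infinite languages with a fixed memory bound, or about hypothesis spaces without redundancy.
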